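\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Scalar Parisi formula for any positive number of attractively
coupled real replicas in even mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the quenched free energy of attractively coupled real replicas
of the Sherrington-Kirkpatrick model, and of every finite even mixture of
Ising $p$-spin models, at all temperatures and fields. The replicas form
finitely many nested groups whose sizes are arbitrary positive real numbers,
taken in arbitrary order. The answer is a scalar Parisi functional with a
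signed overlap measure. One minimizes over a probability measure at each
level where the replication number rises, and maximizes over a single overlap
where it falls. We then let the couplings vanish. The optimal signed measure
converges to the Parisi measure for every such hierarchy. The linear response
is an integral of the Parisi function, extended by a constant beyond one, and
it depends on the replication numbers only through their isotonic regression.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

The free energy of the Sherrington-Kirkpatrick (SK) model\cite{SK} is given
by the replica-symmetry breaking (RSB) formula of Parisi,\cite{Parisi} proved
by Guerra and Talagrand.\cite{Guerra,Talagrand} Its order parameter compares
different copies of one sample. The thermodynamic way to reach it is to couple
several real copies and to measure their response. This method was developed
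by Franz, Parisi, and Virasoro,\cite{FPV} and for a noninteger number of
copies by Monasson.\cite{Monasson}

Jani\v{s} and Zdeborov\'a\cite{JZ} proposed to derive the whole RSB
construction in this way. They replicate the system $\nu$ times, couple the
replicas weakly, continue to real $\nu$, and demand thermodynamic homogeneity,
meaning independence of $\nu$. With a replica-symmetric ansatz, each
replication produces one step of RSB. They concluded that the overlaps of the
local magnetizations of different replicas have no structure, and that the
hierarchy resides in the inter-replica susceptibilities. They left open
whether the Parisi solution is the only homogeneous state. All of this rests
on the free energy of the coupled system, which they treated within an ansatz.

Rigorous results on this free energy are of two kinds. If the successive
replication numbers are ordered, $\nu_1\le\dots\le\nu_K\le1$, there is a
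scalar formula of Mourrat and Panchenko.\cite{MP} This condition already
excludes two real replicas. An integer number of replicas is covered by
Panchenko's formula for vector spins,\cite{Panchenko} which has since been
widely generalized.\cite{CM,CHI} Other numbers can be brought to the vector
setting by writing $Z^\nu=(Z^r)^{\nu/r}$. The variational parameter is then a
path of matrices, whose dimension grows with the number of replicas.
Restricting the path to a scalar ansatz gives only a bound.

The aim of this paper is to prove one scalar formula for all positive
replication numbers in any order, with nested attractive couplings and even
interactions (Theorem~\ref{th:main}). It shows which order parameters are to
be maximized, which are to be minimized, and at which levels RSB is needed.
A related max-min rule is known for models with a conventional order
parameter.\cite{BS,Chen} We then prove that every such hierarchy leads back to
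the Parisi measure when the couplings are switched off, and we compute the
linear response (Theorem~\ref{th:weak}). This answers the uniqueness question
of Ref.~\onlinecite{JZ} for the order parameters selected by nested attractive
couplings.

The proof combines several known ideas. The single-site problem extends
Mourrat's martingale form of the Parisi formula.\cite{Mourrat} Large families
of constrained replicas were introduced by Subag and by Chen, Panchenko, and
Subag.\cite{Subag,CPS} Our upper bound uses a covariance estimate in the
spirit of stochastic localization\cite{Eldan} and the interpolation on
branching trees of Huang and Sellke.\cite{HS} Our lower bound uses Gaussian
conditioning\cite{Bolthausen} and incremental message
passing,\cite{Montanari,AMS} run on a spatially coupled system. Threshold
saturation by spatial coupling comes from coding theory,\cite{KRU,Yedla} as
does its use in proofs about uncoupled models.\cite{HMU,GMU} The proof of
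Theorem~\ref{th:main} does not assume the Parisi formula.

Section~\ref{sec:Models} contains the definitions and the two theorems. In
Sec.~\ref{sec:Site} we rewrite the variational formula as a supremum. The
lower and upper bounds are proved in Secs.~\ref{sec:Lower}
and~\ref{sec:Upper}, and the limit of weak coupling is taken in
Sec.~\ref{sec:Weak}. We return to integer numbers of replicas in
Sec.~\ref{sec:Interpretation} and conclude in Sec.~\ref{sec:Conclusions}.

\section{Spin-glass models and coupled real replicas}\label{sec:Models}

Let $\xi(x)=\sum_p\beta_p^2x^p$ be a nonzero polynomial containing only even
powers $p\ge2$. Let $H$ be the centered Gaussian polynomial on $\R^N$ with
$\E H(m)H(m')=N\xi(m\cdot m'/N)$. The temperature is absorbed in $\xi$ and in
the field $h\in\R$. The SK model is $\xi(x)=\beta^2x^2/2$. We write
$\bm h=(h,\dots,h)$ and
\begin{equation}
Z(x)=\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)+\sigma\cdot x},\qquad x\in\R^N .
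\end{equation}

One replication, with number $\nu>0$ and coupling $\mu>0$, is the operation
\begin{equation}\label{eq:R}
(\mathcal R_{\nu,\mu}V)(x)=\frac1\nu\ln\E_\lambda\,
e^{\nu V(x+\sqrt\mu\,\lambda)}-\frac12N\nu\mu ,
\end{equation}
where $\lambda$ is a standard Gaussian vector. For positive numbers
$\nu_1,\dots,\nu_K$ and $\mu_1,\dots,\mu_K$, the free energy per replica (up
to the factor $-\beta$) is
\begin{equation}\label{eq:FE}
\varphi_N(\nu,\mu)=\frac1N\,\E\left[\mathcal R_{\nu_1,\mu_1}\cdots
\mathcal R_{\nu_K,\mu_K}\ln Z\right](\bm h).
\end{equation}

Put $\nu_0=0$ and $\nu_{K+1}=1$. If all the ratios $\nu_k/\nu_{k+1}$ are
integers, the Gaussian integrals can be performed and
\begin{equation}\label{eq:integer}
\varphi_N=\frac1{\nu_1N}\,\E\ln\sum_{\sigma^1,\dots,\sigma^{\nu_1}}
\exp\Big\{\sum_a\big[H(\sigma^a)+\sigma^a\cdot\bm h\big]
+\sum_{a<b}\mu^{ab}(\sigma^a\cdot\sigma^b-N)\Big\}.
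\end{equation}
Here the replicas form nested groups of sizes $\nu_k$, and $\mu^{ab}$ is the
sum of $\mu_k$ over the levels at which $a$ and $b$ share a group. Up to
normalization this is the perturbed free energy of Ref.~\onlinecite{JZ}, and
Eq.~\eqref{eq:FE} is its continuation at finite $N$.

For $0\le k\le K$ set
\begin{equation}
T_k=\mu_1+\dots+\mu_k,\qquad w_k=\nu_{k+1}-\nu_k,\qquad
\gamma(t)=\sum_{k=0}^Kw_k\mathbf 1\{T_k\le t\}.
\end{equation}
The weights $w_k$ have sum one and may have either sign. The function $\gamma$
equals $\nu_k$ on $[T_{k-1},T_k)$ and equals one beyond $T_K$. To probability
measures $\rho=(\rho_0,\dots,\rho_K)$ on $[0,1]$ we attach the function
\begin{equation}
\zeta_\rho(\tau)=\sum_{k=0}^Kw_k\,\rho_k\{q:\ T_k+\xi'(q)\le\tau\}.
\end{equation}
It need not be monotone or positive, and it equals one for large $\tau$. If
$\zeta=1$ beyond $L$, let $\Psi(\zeta)=\phi(0,h)$, where
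\begin{equation}\label{eq:PDE}
\partial_\tau\phi+\tfrac12\big[\phi''+\zeta(\tau)(\phi'^2-1)\big]=0
\end{equation}
and $\phi(L,x)=\ln2\cosh x$. The choice of $L$ is immaterial, since
$\ln2\cosh x$ is stationary when $\zeta=1$. For step functions the equation is
solved by one-dimensional operations of the form~\eqref{eq:R}.
Lemma~\ref{lem:mart} below extends $\Psi$ to bounded $\zeta$ by continuity in
$L^1$. Our functional is
\begin{equation}\label{eq:P}
P(\rho)=\Psi(\zeta_\rho)+\frac12\sum_{k=0}^Kw_k\int\Omega\,d\rho_k,\qquad
\Omega(q)=\int_q^1(1-s)\xi''(s)\,ds .
\end{equation}

\begin{theorem}\label{th:main}
For every even mixture $\xi$ as above, every $h$, every $K\ge0$, and all
positive $\nu_k$ and $\mu_k$,
\begin{equation}\label{eq:main}
\varphi(\nu,\mu):=\lim_{N\to\infty}\varphi_N(\nu,\mu)
=\max_{(Q_k)_{k:\,w_k<0}}\ \ \min_{(\rho_k)_{k:\,w_k>0}}P(\rho),
\end{equation}
where $\rho_k=\delta_{Q_k}$ with $Q_k\in[0,1]$ whenever $w_k<0$.
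\end{theorem}

For $K=0$ this is the Parisi formula. We denote its value by $\varphi_0$ and
its minimizer by $\rho_*$, and we use the following known
facts.\cite{AC,JT,Mourrat} The minimizer is unique. For
$\zeta_*(\tau)=\rho_*\{\xi'(q)\le\tau\}$, the solution $\phi_*$ of
Eq.~\eqref{eq:PDE} satisfies $|\phi_*'|<1$ and $0<\phi_*''\le1$. Let $W$ be a
Brownian motion and
\begin{equation}\label{eq:star}
dX^*=\zeta_*M^*d\tau+dW,\qquad X^*_0=h,\qquad
M^*_\tau=\phi_*'(\tau,X^*_\tau),\qquad\Gamma_*(\tau)=\E (M^*_\tau)^2 .
\end{equation}
Then $dM^*=\phi_*''\,dW$, and the support of $\rho_*$ lies in the set
$\mathcal C$ of maximizers on $[0,1]$ of
\begin{equation}
u_*(q)=\int_0^q\xi''(s)\big[\Gamma_*(\xi'(s))-s\big]ds .
\end{equation}

The Parisi function is $q_*(x)=\min\{q:\rho_*[0,q]\ge x\}$ for $0<x\le1$. We
extend it by $q_*(x)=\max\mathcal C$ for $x>1$. Finally, let $\bar\nu_k$ be
the slope on $[T_{k-1},T_k]$ of the greatest convex minorant of
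$t\mapsto\int_0^t\gamma$ on $[0,T_K]$. The sequence
$\bar\nu_1\le\dots\le\bar\nu_K$ is the isotonic regression of $\nu$ with
weights $\mu$. It is obtained by repeatedly pooling neighbors that are in the
wrong order into their weighted mean.

\begin{theorem}\label{th:weak}
Under the assumptions of Theorem~\ref{th:main}, replace $\mu$ by $\eps\mu$ and
let $\eps\downarrow0$. For any choice of optimizers in Eq.~\eqref{eq:main},
the signed measure $\sum_kw_k\rho_k$ converges weakly to $\rho_*$. Moreover,
\begin{equation}\label{eq:response}
\lim_{\eps\downarrow0}\frac{\varphi(\nu,\eps\mu)-\varphi_0}{\eps}
=\frac12\sum_{k=1}^K\mu_k\int_{\bar\nu_k}^1\big[1-q_*(x)\big]dx ,
\end{equation}
where the integrals are oriented.
\end{theorem}

\section{Single-site problem and trees of replicas}\label{sec:Site}

\subsection{Martingale representation}

Let $\mathcal F_\tau$ be generated by a Brownian motion $W$ up to time $\tau$
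and by an independent uniform variable $\omega$. Let $f(x)$ be $|x|$ or
$\ln2\cosh x$, and put $s_f(m)=\inf_x[f(x)-mx]$ for $|m|\le1$. Thus $s_f$ is
zero or the binary entropy. For a martingale $M$ with values in $[-1,1]$ put
\begin{equation}
\mathcal J_\zeta(M)=\E\big[M_L(h+W_L)+s_f(M_L)\big]
-\frac12\int_0^L\zeta(\tau)\,(1-\E M_\tau^2)\,d\tau .
\end{equation}
For distribution functions $\zeta$ and smooth $f$, the next statement is
Lemma~2.2 of Ref.~\onlinecite{Mourrat}.

\begin{lemma}\label{lem:mart}
Let $\zeta$ be a step function of arbitrary sign, and let $\phi$ solve
Eq.~\eqref{eq:PDE} with $\phi(L,\cdot)=f$. Then
$\phi(0,h)=\max_M\mathcal J_\zeta(M)$. For $f(x)=|x|$ the maximum is attained
with $M_L=\pm1$.
\end{lemma}

\begin{pf}
We have $|\phi'|\le1$, and $\phi''$ is bounded away from $\tau=L$. Given $M$,
solve $dX=\frac12\zeta\,[M+\phi'(\tau,X)]d\tau+dW$ with $X_0=h$. It\^o's
formula and the martingale property give
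\begin{align*}
\E f(X_L)&=\phi(0,h)+\frac12\int_0^L\zeta\,(1+\E M\phi')\,d\tau,\\
\E M_LX_L&=\E M_L(h+W_L)+\frac12\int_0^L\zeta\,(\E M^2+\E M\phi')\,d\tau .
\end{align*}
Hence $\phi(0,h)-\mathcal J_\zeta(M)=\E[f(X_L)-M_LX_L-s_f(M_L)]\ge0$. If
$dX=\zeta\phi'd\tau+dW$, then $M=\phi'(\tau,X)$ is a martingale with
$M_L=f'(X_L)$, and equality holds. Here $X_L\ne0$ almost surely because the
drift is bounded.
\end{pf}

We call $S$ a \emph{trial spin} if it takes the values $\pm1$ and is
$\mathcal F_L$-measurable for some finite $L$, its horizon. We write
\begin{equation}
M_\tau=\E[S|\mathcal F_\tau],\qquad\Gamma_S(\tau)=\E M_\tau^2,\qquad
e(S)=\E\,S(h+W_L).
\end{equation}
The function $\Gamma_S$ is continuous and nondecreasing, and equals one beyond
the horizon. The pairs $(e(S),\Gamma_S)$ with a given horizon form a convex
set, since $\omega$ can be used to choose between two trial spins.

Evolving $|x|$ for a time $s$ with $\zeta=1$ gives $\ln\E e^{|x+W_s|-s/2}$.
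This converges uniformly to $\ln2\cosh x$ as $s\to\infty$, because
$0\le2\cosh y-e^{|y|}\le1$. Lemma~\ref{lem:mart} therefore yields
\begin{equation}\label{eq:PsiS}
\Psi(\zeta)=\sup_S\Big\{e(S)-\frac12\int_0^\infty\zeta\,(1-\Gamma_S)\,d\tau\Big\}.
\end{equation}

\subsection{The formula as a supremum}

For $t\ge0$ and $q\in[0,1]$ define
\begin{equation}
u_S(t,q)=\int_{t+\xi'(q)}^\infty(1-\Gamma_S)\,d\tau-\Omega(q),\qquad
\Lambda_S(t)=\max_qu_S(t,q),
\end{equation}
and let $q_S(t)$ be the smallest maximizer. We have
\begin{equation}\label{eq:du}
\partial_qu_S=\xi''(q)\big[\Gamma_S(t+\xi'(q))-q\big],\qquad
\partial_tu_S=\Gamma_S(t+\xi'(q))-1 .
\end{equation}
Since $0\le\Gamma_S\le1$ and $\xi''>0$ on $(0,1]$, every maximizer, including
one at an endpoint, satisfies
\begin{equation}\label{eq:fixed}
\Gamma_S(t+\xi'(q))=q .
\end{equation}
The function $u_S$ is convex in $t$. So $\Lambda_S$ is convex and has the
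subgradient $q_S(t)-1$ at $t$. Beyond the horizon, $q_S=1$ and $\Lambda_S=0$.
It follows that $q_S$ is nondecreasing and $\Lambda_S(t)=\int_t^\infty(1-q_S)$.

\begin{proposition}\label{prop:V}
The right-hand side of Eq.~\eqref{eq:main} equals
\begin{equation}\label{eq:V}
\mathcal V=\sup_S\Big\{e(S)-\frac12\int_0^\infty\gamma(t)\,[1-q_S(t)]\,dt\Big\}.
\end{equation}
\end{proposition}

\begin{pf}
By Eq.~\eqref{eq:PsiS},
\[
P(\rho)=\sup_S\Big\{e(S)-\frac12\sum_kw_k\int u_S(T_k,q)\,\rho_k(dq)\Big\}.
\]
The bracket is affine in $(e(S),\Gamma_S)$. It is affine and weakly continuous
in $\rho$, uniformly in $S$, and $\rho$ ranges over a compact convex set. In
particular the extrema in Eq.~\eqref{eq:main} are attained. By the minimax
theorem,\cite{Fan} the minimum over the $\rho_k$ with $w_k>0$ commutes with
the supremum. The maximum over the $Q_k$ commutes with it trivially. For either
sign of $w_k$ the integral becomes $\Lambda_S(T_k)$, and
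$\sum_kw_k\Lambda_S(T_k)=\int\gamma\,(1-q_S)$.
\end{pf}

\subsection{Trees}

Both bounds on $\varphi_N$ pass through one optimization problem. Take times
and overlaps
\[
0=t_0<t_1<\dots<t_d,\qquad 0=q_0\le q_1\le\dots\le q_d=1,
\]
with $t_d\ge T_K$, and put $\tau_l=t_l+\xi'(q_l)$ and
$c_l=\int_{t_{l-1}}^{t_l}\gamma$. Consider the $r$-ary tree with its root at
level $1$ and its $n=r^{d-1}$ leaves at level $d$. Let $a\wedge b$ be the
level of the last common ancestor of the leaves $a,b$. Let $B^a$ be Brownian
motions in $\R^N$, independent of $H$, that branch along the tree. Thus $B^a$
and $B^b$ agree up to time $t_{a\wedge b}$ and have independent increments
afterwards. Define
\begin{align}
\Sigma_\delta&=\big\{(\sigma^a)\in\{\pm1\}^{nN}:\
|\sigma^a\cdot\sigma^b/N-q_{a\wedge b}|\le\delta\ \text{ for all }a,b\big\},\\
G_N&=\max_{\Sigma_\delta}\frac1{nN}\sum_a
\big[H(\sigma^a)+\sigma^a\cdot(\bm h+B^a_{t_d})\big].
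\end{align}

We also need the solution $U(t,x)$ of
\begin{equation}\label{eq:U}
\partial_tU+\tfrac12\big[\Delta U+\gamma(t)(|\nabla U|^2-N)\big]=0,\qquad
U(t,\cdot)=\ln Z\quad\text{for }t\ge T_K .
\end{equation}
It is obtained by the operations~\eqref{eq:R}; note that
$\mathcal R_{1,\mu}\ln Z=\ln Z$. We have $|\partial_iU|\le1$ and
$\varphi_N=\E U(0,\bm h)/N$. By Gaussian concentration, $U(0,\bm h)/N$ and
maxima such as $G_N$ have variance $O(1/N)$. We may therefore pass between
bounds in probability and bounds on their means. Random error terms $o(\cdot)$
are meant in probability as $N\to\infty$, with all other parameters fixed.

\section{Lower bound}\label{sec:Lower}

\begin{proposition}\label{prop:tree}
Let $S$ have horizon at most $t_d$, and let $q_l=q_S(t_l)$ for $l\ge1$. Then
$\liminf_N\E G_N\ge e(S)$ for all $r$ and all $\delta>0$.
\end{proposition}

We first build the configurations in an auxiliary model on a ring, and then
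transfer the result to $H$ by Gaussian comparison.

\subsection{Propagation along a ring}

Fix integers $J>D$ and split the sites into blocks $I_j$, $j\in\mathbb Z_J$,
of size $N/J+O(1)$. The block overlaps are
$R_j(m,m')=(J/N)\sum_{i\in I_j}m_im'_i$. For a sequence $x=(x_j)$ put
\begin{equation}
\bar x_j=\frac1D\sum_{i=0}^{D-1}x_{j+i},\qquad
y_j(x)=\frac1D\sum_{i=0}^{D-1}\xi'(\bar x_{j-i}).
\end{equation}
Let $H^\circ$ be the centered Gaussian polynomial with covariance
$(N/J)\sum_j\xi(\bar R_j)$. It is a sum of independent mixed $p$-spin
Hamiltonians, one on each window of $D$ consecutive blocks. We call the blocks
$j=-D+1,\dots,0$ \emph{seeds}.

Fix $\eps>0$. For each level $l$, define
$g(y)=\Gamma_S(\min\{t_l+\eps+y,\tau_l\})$ and the iteration
\begin{equation}\label{eq:iteration}
x^0_j=q_{l-1},\qquad
x_j^{i+1}=\begin{cases}q_l&\text{if $j$ is a seed},\\
g(y_j(x^i))&\text{otherwise}.\end{cases}
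\end{equation}

\begin{lemma}\label{lem:wave}
If $D$ is large enough, then for every $J>D$ the sequence $x^i$ is
nondecreasing and becomes identically $q_l$ after finitely many steps.
\end{lemma}

\begin{pf}
By Eq.~\eqref{eq:fixed}, $g\le q_l$ and $g(\xi'(q_{l-1}))\ge q_{l-1}$. This
gives monotonicity, and we may assume $q_l>q_{l-1}$. Let
\[
I(q)=\int_q^{q_l}\big[g(\xi'(s))-s\big]\xi''(s)\,ds .
\]
For $q<q_l$ we have $I(q)\ge u_S(t_l,q_l)-u_S(t_l,q)>0$, since $q_l$ is the
smallest maximizer. For $s$ close to $q_l$ we have $g(\xi'(s))=q_l$. Hence
$I(q)\ge c\,(q_l-q)^2$ on $[0,q_l]$ for some $c>0$.

Run the iteration on $\mathbb Z$, with all $j\le0$ as seeds. It increases to a
profile $x$ that is nonincreasing in $j$ and has a limit $q$ at $+\infty$. With
$y=y(x)$ we have $x_j\ge g(y_j)$ for all $j$, and
$0\le\bar x_j-\bar x_{j+1}\le(q_l-q)/D$. Therefore
\begin{align*}
\int_{\xi'(q)}^{\xi'(q_l)}g(y)\,dy&\le\sum_jx_j(y_j-y_{j+1})
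=\sum_j\bar x_j\big[\xi'(\bar x_j)-\xi'(\bar x_{j+1})\big]\\
&\le\int_q^{q_l}s\,\xi''(s)\,ds+\frac{\xi''(1)}D(q_l-q)^2 .
\end{align*}
For $D>\xi''(1)/c$ this forces $q=q_l$. So each $x^i_j$ tends to $q_l$, and it
gets there in finite time because $g$ is constant near $\xi'(q_l)$. By
induction, the periodic extension of the ring iteration dominates this one on
$j\ge-D+1$.
\end{pf}

\subsection{Construction of the replicas}

Choose $D$ large enough for all levels. Add an origin $o$ at level $0$, above
the root. Replace each edge leading to level $l$ by a path of steps of the
iteration~\eqref{eq:iteration}, continued for one step after it has reached
$q_l$. Every node $\alpha$ of the resulting finite tree carries a profile
$x^\alpha$, with $x^o=0$. We write $y^\alpha=y(x^\alpha)$, and $\alpha^-$ for
the parent of $\alpha$. For nodes, $\alpha\wedge\alpha'$ denotes the last
common ancestor.

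Let $\eta^\alpha$ be independent standard Gaussian vectors in $\R^N$. Define
cavity fields by $z^o=0$ and
\begin{equation}\label{eq:z}
z_i^\alpha=z_i^{\alpha^-}+\big(y_j^\alpha-y_j^{\alpha^-}\big)^{1/2}\eta_i^\alpha,
\qquad i\in I_j .
\end{equation}
Each site receives a uniform variable $\omega_i$ and a Brownian path $W_i$
that branches at the times $\tau_l$. Along an edge leading to level $l$, the
increments of $W_i$ on $[\tau_{l-1},\tau_l]$ are defined as follows. In a seed
they are fresh. In any other block $I_j$ we concatenate
\begin{enumerate}
\item the $i$th coordinate of $B$ on $[t_{l-1},t_l]$ along this edge;
\item a fresh Brownian piece of duration $\eps$;
\item for each successive node $\alpha$ of the edge, a piece of duration
$y_j^\alpha-y_j^{\alpha^-}$ with total increment $z_i^\alpha-z_i^{\alpha^-}$,
filled in by a fresh Brownian bridge.
\end{enumerate}
The total duration is $\tau_l-\tau_{l-1}+\eps$, and we discard the last $\eps$.

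Put $m^o=0$. For a node $\alpha$ of this edge put
$m_i^\alpha=M_\tau(\omega_i,W_i)$, where $\tau=\tau_l$ in a seed and
$\tau=\min\{t_l+\eps+y_j^{\alpha^-},\tau_l\}$ otherwise. Then $m^\alpha$
involves $\eta^{\alpha'}$ only for strict ancestors $\alpha'$ of $\alpha$. At a
leaf $a$ we have $m^a\in\{\pm1\}^N$. The martingale property gives
$\E m_i^\alpha m_i^{\alpha'}=x_j^{\alpha\wedge\alpha'}$ for $i\in I_j$. The
sites of a block are independent and identically distributed, so
\begin{equation}\label{eq:LLN}
R_j(m^\alpha,m^{\alpha'})=x_j^{\alpha\wedge\alpha'}+o(1).
\end{equation}

\begin{lemma}\label{lem:energy}
The vectors $\eta^\alpha$ can be coupled with $H^\circ$, keeping $H^\circ$
independent of $B$, so that $H^\circ(m^a)=z^a\cdot m^a+o(N)$ at every leaf.
\end{lemma}

\begin{pf}
Condition on $B$, the $\omega_i$, and the fresh pieces and bridges. Order the
nodes so that ancestors come first, and reveal $H^\circ(m^\alpha)$ and
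$\nabla H^\circ(m^\alpha)$ in this order. We shall define $\eta^\alpha$ from
the observation at $\alpha$. Each $m^\alpha$ is then determined by the past,
and the conditional law of $H^\circ$ may be computed as if the points were
deterministic.

Let $V_\alpha$ be spanned by the restrictions to single blocks of all
$m^{\alpha'}$ up to and including $m^\alpha$. Let $\Pi_\alpha$ project onto
$V_\alpha^\perp$. Differentiating the covariance shows the following for
points $m,m'\in V_\alpha$. The vectors $\Pi_\alpha\nabla H^\circ(m)$ are
independent of the restriction of $H^\circ$ to $V_\alpha$, and independent
between blocks. On $I_j$ their covariance is $y_j(R(m,m'))\,\Pi_\alpha$.

Call $\alpha$ active for $j$ if $y_j^\alpha>y_j^{\alpha^-}$. If it is not, then
$m^\alpha=m^{\alpha^-}$ almost surely on all windows containing $j$, and the
gradient on $I_j$ does not change. Over the active nodes, the matrix
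$y_j(R(m^\alpha,m^{\alpha'}))$ converges to $y_j^{\alpha\wedge\alpha'}$. This
limit is positive definite, and Eq.~\eqref{eq:z} displays its Cholesky factor.

For active $\alpha$, define $\Pi_\alpha\eta^\alpha$ on $I_j$ by subtracting
from $\Pi_\alpha\nabla H^\circ(m^\alpha)$ its conditional mean and dividing by
its conditional standard deviation. Fill the remaining components of
$\eta^\alpha$ with fresh standard Gaussians. Use fresh ones also on the event,
of vanishing probability, that the matrix of the active nodes so far is
singular. Then $\eta^\alpha$ is exactly a standard Gaussian vector independent
of the past, so Eq.~\eqref{eq:LLN} applies. Continuity of the Cholesky factor
gives
\begin{equation}\label{eq:grad}
\big|\Pi_\alpha\big(\nabla H^\circ(m^\alpha)-z^\alpha\big)\big|=o(\sqrt N).
\end{equation}

Now let $v=m^\alpha-m^{\alpha^-}$, and let $V,\Pi$ belong to the node that
precedes $\alpha$ in the ordering. In each block, $V$ is spanned by the earlier
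increments. Each of these is either zero or of norm of order $\sqrt N$. By
Eq.~\eqref{eq:LLN} they are asymptotically orthogonal to each other and to
$v$. Hence $|v-\Pi v|=o(\sqrt N)$. By the standard norm bound for Gaussian
tensors, $|\nabla H^\circ|=O(\sqrt N)$ on the ball of radius $3\sqrt N$ with
high probability. Thus $H^\circ(m^\alpha)=H^\circ(m^{\alpha^-}+\Pi v)+o(N)$.

Expand $H^\circ$ by its degree in the coordinates of $V^\perp$. Terms of
different degrees are independent, because each $R_j$ splits into a part on $V$
and a part on $V^\perp$. The past observations involve only degrees zero and
one. The terms of higher degree therefore contribute a conditionally centered
Gaussian variable of variance $O(N)$. With Eq.~\eqref{eq:grad} we obtain
\[
H^\circ(m^\alpha)-H^\circ(m^{\alpha^-})=z^{\alpha^-}\cdot v+o(N).
\]
If the leaf $a$ descends from $\alpha$, then $z^a-z^{\alpha^-}$ is centered
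and independent of $v$. So we may replace $z^{\alpha^-}$ by $z^a$. Summing from
$o$ to $a$ proves the lemma.
\end{pf}

We can now prove Proposition~\ref{prop:tree}. Outside the seeds,
$z_i^a+B^a_{t_d,i}$ differs from $W_i(\tau_d)$ only by the inserted and the
discarded pieces. The difference has $L^2$ norm at most $2\sqrt{d\eps}$. By
Lemma~\ref{lem:energy} and the law of large numbers,
\begin{equation}\label{eq:ringvalue}
\frac1N\big[H^\circ(m^a)+m^a\cdot(\bm h+B^a_{t_d})\big]
\ge e(S)-2\sqrt{d\eps}-CD/J-o(1),
\end{equation}
where $C$ depends only on $\xi$, $h$, and $t_d$.

For $0<\delta'\le\delta$, let $\Sigma^\circ\subset\Sigma_\delta$ consist of the
families with $|R_j(\sigma^a,\sigma^b)-q_{a\wedge b}|\le\delta'$ for all
$j,a,b$. It contains $(m^a)$ with high probability. On $\Sigma^\circ$ compare
$Y=\sum_aH(\sigma^a)$ with $Y^\circ=\sum_aH^\circ(\sigma^a)$. By convexity of
$\xi$, every covariance of $Y^\circ$ is at least the corresponding one of $Y$.
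By the constraint, the variances differ by at most $Cn^2\delta'N$.

Add to $Y$ independent Gaussians of variance $Cn^2\delta'N$, one for each
family. Its increments then dominate those of $Y^\circ$. There are at most
$2^{nN}$ families, so the expected maximum has grown by at most
$C_n\sqrt{\delta'}\,N$. The Sudakov-Fernique inequality, applied conditionally
on $B$, shows that $\E G_N$ is at least the right-hand side of
Eq.~\eqref{eq:ringvalue} minus $C_n\sqrt{\delta'}$. We let $N\to\infty$,
$\delta'\to0$, $J\to\infty$, and $\eps\to0$, in this order. This proves
Proposition~\ref{prop:tree}.

\subsection{From trees to the free energy}

Fix $S$ and a grid as in Proposition~\ref{prop:tree} that contains all $T_k$.
A shift of $\lambda$ in Eq.~\eqref{eq:R} and Jensen's inequality give, for all
$x,m\in\R^N$,
\begin{equation}\label{eq:shift}
U(t_{l-1},x)\ge\E_B\,U\big(t_l,x+c_lm+B_{t_l}-B_{t_{l-1}}\big)
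-\frac{c_l}2\big(N+|m|^2\big).
\end{equation}
For $l=1$ we take $x=\bm h$ and $m=0$. By concentration we may drop the
expectation at a cost $o(N)$.

For $l\ge2$, consider a vertex $v$ at level $l-1$ and fix $\eps>0$. We replace
the expectation by the average over the $r$ children of $v$. Conditionally on
$H$ and on the path $B^v$ leading to $v$, the error at a fixed value of
$x+c_lm$ exceeds $\eps N/2$ with probability at most $e^{-r\eps^2N/(8t_d)}$.
Let $c=\sum_lc_l$. The cube $\bm h+B^v_{t_{l-1}}+[-c,c]^N$ has an $\eps/4$-net
in the maximum norm with at most $(2+8c/\eps)^N$ points. So for large $r$,
with high probability, the error is at most $\eps N$ on the whole cube and at
all vertices.

Because of this uniformity, $m$ may depend on all the randomness. At $v$ we
take the mean $m_v$ of the configurations below $v$ in a maximizer of $G_N$.
It satisfies $|m_v|^2\ge N(q_{l-1}-\delta)$. We iterate Eq.~\eqref{eq:shift}
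down the tree and use $U(t_d,x)\ge H(\sigma^a)+\sigma^a\cdot x$ at the leaves.
The shift $c_lm_v$ contributes $c_l|m_v|^2$ to the average over the leaves
below $v$. Hence
\[
\frac1NU(0,\bm h)\ge G_N-\frac12\sum_{l=1}^dc_l\,(1-q_{l-1}+\delta)-d\eps-o(1).
\]
We apply Proposition~\ref{prop:tree}, let $\delta,\eps\to0$, and refine the
grid. As $q_S$ is monotone, the sum converges to $\int\gamma\,(1-q_S)$. This
proves
\begin{equation}\label{eq:lower}
\liminf_N\varphi_N\ge\mathcal V .
\end{equation}

\section{Upper bound}\label{sec:Upper}

Fix $T>T_K$ and a large integer $d$, and put $\eps=2T/d<1$. In this section
all grids have $t_d=T$ and mesh at most $\eps$. Constants $C$ depend only on
$\xi,h,\gamma$, and $T$.

\subsection{Extraction of a tree}

\begin{proposition}\label{prop:extract}
For all $r$ and $\delta>0$ there are grids, depending on $N$, such that
\[
\varphi_N\le\max_q\Big\{\E G_N-\frac12\sum_{l=1}^dc_l(1-q_l)\Big\}+s_T+o(1).
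\]
The maximum is over finitely many sequences $q$ with $\Sigma_\delta$ nonempty.
The number $s_T$ depends only on $T-T_K$ and tends to zero as $T\to\infty$.
\end{proposition}

\begin{pf}
Solve $dX=\gamma\,m_t\,dt+dB$ with $X_0=\bm h$ and $m_t=\nabla U(t,X_t)$. Then
draw $\sigma$ with probability $p(\sigma)=e^{H(\sigma)+\sigma\cdot X_T}/Z(X_T)$.
Let $\E_t$ be the conditional expectation given $H$ and $B$ up to time $t$.

\emph{Conditional covariance.} Put $\chi_t=\nabla^2U(t,X_t)$. By
Eq.~\eqref{eq:U} and It\^o's formula, $dm=\chi\,dB$, and $\chi$ has drift
$-\gamma\chi^2$. Hence $m_t=\E_t\sigma$. If $\Xi_t$ is the conditional
covariance matrix of $\sigma$, then
\[
\Xi_t=\E_t\Big[\chi_T+\int_t^T\chi_s^2\,ds\Big],\qquad
\chi_t=\E_t\Big[\chi_T+\int_t^T\gamma(s)\chi_s^2\,ds\Big].
\]
With $\gamma_0=\min\gamma\in(0,1]$, we get $0\le\gamma_0\Xi_t\le\chi_t$ as
quadratic forms. Only positivity of the $\nu_k$ is used here, and not their
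order. In the Frobenius norm,
\begin{equation}\label{eq:pure}
\gamma_0^2\int_0^T\E\|\Xi_t\|^2dt\le\int_0^T\E\|\chi_t\|^2dt\le\E|m_T|^2\le N .
\end{equation}
For $1\le l<d$ we can thus choose $t_l\in((l-1)T/d,\,lT/d)$ with
$\E\|\Xi_{t_l}\|^2=O(N)$.

For $t'\ge t$, the variables $(\sigma-m_t)\cdot m_t$ and
$(m_{t'}-m_t)\cdot m_t$ have second moments at most $N\E\|\Xi_t\|$. They are
therefore $o(N)$ at $t=t_l$ for $1\le l<d$, and also after integration over
$t$. Since $|m_{t'}|^2\ge|m_t|^2+2(m_{t'}-m_t)\cdot m_t$, the sequence
$|m_{t_l}|^2$, $l\ge1$, is nondecreasing up to $o(N)$, and
\begin{equation}\label{eq:riemann}
\int_0^T\gamma\,|m_t|^2dt\le\sum_lc_l|m_{t_l}|^2+o(N).
\end{equation}

\emph{Energy and entropy.} It\^o's formula gives
$\ln Z(X_T)=U(0,\bm h)+\frac12\int_0^T\gamma\,(N+|m_t|^2)dt+o(N)$. By the
preceding estimate,
$\sigma\cdot X_T=\sigma\cdot(\bm h+B_T)+\int_0^T\gamma|m_t|^2dt+o(N)$. Hence
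\begin{equation}\label{eq:path}
U(0,\bm h)=H(\sigma)+\sigma\cdot(\bm h+B_T)
-\frac12\int_0^T\gamma\,(N-|m_t|^2)\,dt-\ln p(\sigma)+o(N).
\end{equation}
Let $s=T-T_K$ and $Y=X_T-X_{T_K}$. Since $\gamma=1$ beyond $T_K$, the
conditional density of $Y$ is proportional to $Z(X_{T_K}+Y)e^{-|Y|^2/2s}$.
Thus $Y=s\sigma+\sqrt s\,\lambda$, with $\lambda$ standard Gaussian and
independent of $\sigma$. The probability
$\tilde p(\sigma)=\prod_i(1+e^{-2\sigma_iY_i})^{-1}$ satisfies
$\E[\tilde p(\sigma)/p(\sigma)]=1$. Markov's inequality and the law of large
numbers give
\begin{equation}\label{eq:entropy}
-\ln p(\sigma)\le Ns_T+o(N),\qquad
s_T=\E\ln\big(1+e^{-2s-2\sqrt s\lambda_1}\big).
\end{equation}

\emph{Pruning.} Run this construction along a tree with a larger branching
number $r'$, driven by the paths $B^a$. If $a\wedge b=l<d$, then $\sigma^a$
and $\sigma^b$ are conditionally independent at time $t_l$, and
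\[
\E\big(\sigma^a\cdot\sigma^b-|m^a_{t_l}|^2\big)^2
\le\E\|\Xi_{t_l}\|^2+2N\E\|\Xi_{t_l}\|=o(N^2).
\]
Label the leaf $a$ by the sequence $q$ in which $q_d=1$ and, for $1\le l<d$,
$q_l$ is $\max_{1\le l'\le l}|m^a_{t_{l'}}|^2/N$ rounded up to a fixed finite
subset of $[0,1]$ of mesh $\delta/2$. Let $r'$ be $r$ times the number of
possible labels. By the pigeonhole principle, applied from the leaves upwards,
some complete $r$-ary subtree has the same label at all its leaves.

With high probability, the configurations of this subtree lie in the set
$\Sigma_\delta$ of its label. By Eqs.~\eqref{eq:riemann}--\eqref{eq:entropy},
$U(0,\bm h)/N$ is at most $G_N-\frac12\sum_lc_l(1-q_l)+s_T+o(1)$ for this
subtree and this label. The number of subtrees and labels does not depend on
$N$, so concentration completes the proof.
\end{pf}

\subsection{Interpolation on the tree}

We use the bound of Guerra and Talagrand for several copies in the following
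form. Let $0=s_0\le\dots\le s_p=1$ and
$0<\kappa_1\le\dots\le\kappa_p<\kappa$. Put
$q^i_{ab}=\min\{s_i,q_{a\wedge b}\}$ and $\theta(s)=s\xi'(s)-\xi(s)$. Let
$z_i=(z_i^a)_a$, $1\le i\le p$, be independent families of centered Gaussian
vectors in $\R^N$, where $z_i^a$ and $z_i^b$ have covariance
$[\xi'(q^i_{ab})-\xi'(q^{i-1}_{ab})]\,\mathrm{Id}$. Let
$\mathsf A_iV=\kappa_i^{-1}\ln\E_{z_i}e^{\kappa_iV}$. Then for any fixed
vectors $x^a$,
\begin{multline}\label{eq:GT}
\E\max_{\Sigma_\delta}\sum_a\big[H(\sigma^a)+\sigma^a\cdot x^a\big]
\le\mathsf A_1\cdots\mathsf A_p\sum_a\Big\|x^a+\sum_iz_i^a\Big\|_1\\
-\frac N2\sum_i\kappa_i\sum_{a,b}\big[\theta(q^i_{ab})-\theta(q^{i-1}_{ab})\big]
+N\Big(\frac{n\ln2}\kappa+C\kappa n^2\delta\Big).
\end{multline}
This is the interpolation of Ref.~\onlinecite{TalagrandBook}, Sec.~15.7, or
Ref.~\onlinecite{Panchenko}, Sec.~2, at inverse temperature $\kappa$ and with
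cascade parameters $\kappa_i/\kappa$. The fields $x^a$ do not affect the bound
on the derivative of the interpolating free energy.

\begin{proposition}\label{prop:GT}
There are $r$ and $\delta>0$ such that, for all $N$, all grids, and all $q$
with $\Sigma_\delta$ nonempty,
\[
\E G_N-\frac12\sum_{l=1}^dc_l(1-q_l)\le\mathcal V+C\eps .
\]
\end{proposition}

\begin{pf}
Let $A$ be large and $r\ge1+A/\eps$. Take finitely supported probability
measures $\pi_l$ on $[q_{l-1},q_l]$ and put
\[
\zeta(\tau)=\eps+A\,\pi_l\{s:\ t_l+\xi'(s)\le\tau\},\qquad
\tau_{l-1}\le\tau<\tau_l .
\]
The function equal to $\zeta/r^{d-l}$ on the $l$th interval is nondecreasing.
Let the $s_i$ be the $q_l$ together with the atoms of the $\pi_l$. For
$(s_{i-1},s_i)\subset[q_{l-1},q_l]$ take
$\kappa_i=\zeta(t_l+\xi'(s_{i-1}))/r^{d-l}$. Apply Eq.~\eqref{eq:GT} with
$x^a=\bm h+B^a_T$. Choose $\kappa$, and then $\delta$, so that its last term is
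at most $nN\eps$.

The expectation over $B$ stands outside all the $\mathsf A_i$, with exponent
zero. Such an average increases with its exponent, and averages with equal
exponents commute. Hence, for $l=d,\dots,1$, we may move the average over the
increments of $B$ on $[t_{l-1},t_l]$ inwards, to just before the
$\mathsf A_i$ of level $l$, and give it the exponent $\eps/r^{d-l}$. This can
only increase the bound.

At level $l$, each Gaussian vector is now shared by a group of $r^{d-l}$
leaves, and different groups are independent. The recursion factorizes over
sites and groups into the scalar recursion with exponent $\zeta$. If $\phi$
solves Eq.~\eqref{eq:PDE} with $\phi(\tau_d,x)=|x|$, we obtain
\[
\E G_N\le\phi(0,h)+\frac12\int_0^{\tau_d}\zeta\,d\tau
-\frac12\sum_l\int_{q_{l-1}}^{q_l}\zeta(t_l+\xi'(s))\,s\,\xi''(s)\,ds+\eps .
\]
By Lemma~\ref{lem:mart} and Eq.~\eqref{eq:du}, this implies
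\[
\E G_N\le\sup_S\Big\{e(S)-\frac A2\sum_l\int
\big[u_S(t_l,s)-u_S(t_l,q_l)\big]\pi_l(ds)\Big\}+C\eps ,
\]
where $S$ has horizon $\tau_d$. The bound extends to all $\pi_l$ by
continuity. The minimax theorem then gives one such $S$ with
\begin{equation}\label{eq:defect}
\E G_N\le e(S)-\frac A2\Delta+C\eps,\qquad
\Delta=\sum_l\Big[\max_{[q_{l-1},q_l]}u_S(t_l,\cdot)-u_S(t_l,q_l)\Big]\ge0 .
\end{equation}
Since $\E G_N\ge-|h|$ and $e(S)\le|h|+\sqrt{\tau_d}$, we have $\Delta\le C/A$.
As $\partial_tu_S$ is nondecreasing in $q$, induction on $l$ gives
\begin{equation}\label{eq:left}
u_S(t_l,s)\le u_S(t_l,q_l)+\Delta\qquad\text{for all }s\le q_l .
\end{equation}

We claim that $q_S(t_l+\eps)\ge q_l-\eps$ if $A$ is large, depending only on
$\eps$ and the constants $C$. Suppose that $s=q_S(t_l+\eps)<q_l-\eps$. By
Eqs.~\eqref{eq:du}, \eqref{eq:fixed}, and~\eqref{eq:left},
\[
0\le u_S(t_l+\eps,s)-u_S(t_l+\eps,q_l)\le\Delta-\eps\,[\Gamma_S(\tau_l)-s].
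\]
If $\Delta\le\eps^2/2$, this gives $\Gamma_S(\tau_l)\le q_l-\eps/2$. But then
\[
\Delta\ge u_S(t_l,q_l-\eps/2)-u_S(t_l,q_l)\ge\int_0^{\eps/2}x\,\xi''(x)\,dx,
\]
which is false for large $A$. The claim follows.

Equation~\eqref{eq:left} with $l=d$ gives
$\int_T^\infty(1-q_S)=\Lambda_S(T)\le\Delta\le\eps$. Using the claim and the
monotonicity of $q_S$, we find
\[
\sum_lc_l(1-q_l)\ge\int_0^T\gamma(t)\,[1-q_S(t+2\eps)-\eps]\,dt
\ge\int_0^\infty\gamma\,(1-q_S)\,dt-C\eps .
\]
Together with Eq.~\eqref{eq:defect}, this proves the proposition.
\end{pf}

Propositions~\ref{prop:extract} and~\ref{prop:GT} give
$\limsup_N\varphi_N\le\mathcal V+C\eps+s_T$. We let $d\to\infty$ and then
$T\to\infty$. With Eq.~\eqref{eq:lower} and Proposition~\ref{prop:V}, this
proves Theorem~\ref{th:main}.

\section{Weak coupling and the ordering of the hierarchy}\label{sec:Weak}

To prove Theorem~\ref{th:weak} we expand $\Psi$ around $\zeta_*$ in directions
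of arbitrary sign. Fix $L$ such that all the functions $\zeta$ under
consideration equal one beyond $L-1$, and define
\begin{equation}
\mathcal E(\zeta)=\Psi(\zeta)-\Psi(\zeta_*)
+\frac12\int_0^L(\zeta-\zeta_*)(1-\Gamma_*)\,d\tau .
\end{equation}

\begin{lemma}\label{lem:tangent}
We have $\mathcal E(\zeta)\ge0$, with equality only if $\zeta=\zeta_*$ almost
everywhere. Moreover $\mathcal E(\zeta)=o(\|\zeta-\zeta_*\|_1)$.
\end{lemma}

\begin{pf}
Take $f=\ln2\cosh$. For a martingale $M$, put $X=h+W+\int\zeta_*M\,d\tau$.
It\^o's formula gives, as in Lemma~\ref{lem:mart},
\begin{equation}\label{eq:gap}
\Psi(\zeta_*)-\mathcal J_{\zeta_*}(M)\ge
\frac12\int_0^L\zeta_*\,\E\big[M-\phi_*'(\tau,X)\big]^2d\tau ,
\end{equation}
and both sides vanish for $M=M^*$. Hence
$\mathcal E(\zeta)=\Psi(\zeta)-\mathcal J_\zeta(M^*)\ge0$.

If $\mathcal E(\zeta)=0$, then $M^*$ maximizes both $\mathcal J_\zeta$ and
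$\mathcal J_{\zeta_*}$. Vary $M^*_L$ in the direction of a bounded variable $Y$
supported where $|M_L^*|\le1-c$, with $c>0$. The difference of the two
stationarity conditions is $\E[Y\int(\zeta-\zeta_*)M^*d\tau]=0$. Thus
$\int(\zeta-\zeta_*)M^*d\tau$ vanishes almost surely. Its variance is
$\int_0^L[\int_\tau^L(\zeta-\zeta_*)]^2d\Gamma_*(\tau)$, and $\Gamma_*$ is
strictly increasing. Hence $\zeta=\zeta_*$.

Finally let $\|\zeta-\zeta_*\|_1\to0$, and choose $M$ with
$\mathcal J_\zeta(M)\ge\Psi(\zeta)-\|\zeta-\zeta_*\|_1^2$. The left-hand side
of Eq.~\eqref{eq:gap} tends to zero. By Gronwall's inequality $X\to X^*$ in
$L^2$, and so $\int\zeta_*\E(M-M^*)^2d\tau\to0$. Now $\E(M_\tau-M_\tau^*)^2$ is
nondecreasing in $\tau$, and $\zeta_*=1$ on $[L-1,L]$. Therefore
$\E M_\tau^2\to\Gamma_*(\tau)$ uniformly on $[0,L-1]$, and
\[
\mathcal E(\zeta)\le\frac12\int(\zeta-\zeta_*)(\E M_\tau^2-\Gamma_*)\,d\tau
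+\|\zeta-\zeta_*\|_1^2=o(\|\zeta-\zeta_*\|_1).
\]
\end{pf}

Write $P_\eps$ and $\zeta_\rho^\eps$ for the couplings $\eps\mu$, where
$0\le\eps\le1$. Put $v=\max u_*-u_*$. This function is nonnegative and vanishes
exactly on $\mathcal C$. As in Eq.~\eqref{eq:fixed}, we have
$\Gamma_*(\xi'(q))=q$ on $\mathcal C$. The function
$\int_{\xi'(q)}^L(1-\Gamma_*)-\Omega(q)$ differs from $-v(q)$ by a constant.
Using $\sum_kw_k=1$ and $\int v\,d\rho_*=0$, we obtain, uniformly in $\rho$,
\begin{equation}\label{eq:expansion}
P_\eps(\rho)=\varphi_0+\mathcal E(\zeta^\eps_\rho)+\frac12\sum_kw_k\int
\Big\{v(q)+\eps T_k\big[1-\Gamma_*(\xi'(q))\big]\Big\}\rho_k(dq)+o(\eps).
\end{equation}

\emph{Convergence of the order parameter.} Take $\eps=0$. For any $(Q_k)$ one
can choose the other measures so that
\begin{equation}\label{eq:sum}
\sum_kw_k\rho_k=\rho_* ,
\end{equation}
for instance all proportional to $\rho_*+\sum_{w_k<0}|w_k|\delta_{Q_k}$. Then
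$P_0=\varphi_0$. If some $Q_k$ is not in $\mathcal C$, move a small mass of
these measures from $Q_k$ to a point of $\mathcal C$. By
Eq.~\eqref{eq:expansion} and Lemma~\ref{lem:tangent}, this lowers $P_0$
strictly. If all $Q_k$ are in $\mathcal C$, then $P_0\ge\varphi_0$. Equality
forces Eq.~\eqref{eq:sum}, with every $\rho_k$ of nonzero weight carried by
$\mathcal C$.

Thus every optimizer at $\eps=0$ satisfies Eq.~\eqref{eq:sum}. Since
$P_\eps(\rho)$ is jointly continuous on a compact set, limit points of
optimizers as $\eps\to0$ are optimizers at $\eps=0$. This proves the first
assertion of Theorem~\ref{th:weak}.

\emph{Lower bound on the response.} Put $p_k=q_*(\bar\nu_k)$. This is a
nondecreasing sequence in $\mathcal C$. Choose $Q_k=p_k$ whenever $w_k<0$; note
that $w_0>0$. Minimize $P_\eps$ over the other measures, and drop
$\mathcal E$ and $v$ in Eq.~\eqref{eq:expansion}. The lower limit of the
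quotient in Eq.~\eqref{eq:response} is then at least
$\frac12\sum_kw_kT_k\int(1-q)\,d\rho_k$, where $\rho$ is a limit point of the
minimizers and satisfies Eq.~\eqref{eq:sum}. For every $q$,
\[
T_k(1-q)\ge\sum_{j\le k}\mu_j(1-p_j)-\sum_{j=1}^K\mu_j(q-p_j)_+ ,
\]
with equality at $q=p_k$. We may therefore integrate against $w_k\rho_k$ for
either sign of $w_k$. Summing over $k$ gives
\[
\sum_kw_kT_k\int(1-q)\,d\rho_k\ge\sum_{j=1}^K\mu_j
\Big[(1-\nu_j)(1-p_j)-\int(q-p_j)_+\,d\rho_*\Big].
\]
On each maximal run of equal $\bar\nu_j$, the number $p_j$ is constant and
$\sum_j\mu_j(\nu_j-\bar\nu_j)=0$. So we may replace $\nu_j$ by $\bar\nu_j$. The
bracket then equals $\int_{\bar\nu_j}^1[1-q_*(x)]dx$.

\emph{Upper bound on the response.} Let $\bar\gamma$ correspond to $\bar\nu$.
We have $\int_0^t\gamma\ge\int_0^t\bar\gamma$, with equality for $t\ge T_K$,
and $1-q_S$ is nonincreasing. By Eq.~\eqref{eq:V},
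$\varphi(\nu,\eps\mu)\le\varphi(\bar\nu,\eps\mu)$. We may thus assume
$\nu=\bar\nu$, so that only $w_K$ can be negative. If it is, let $Q^\eps$ be a
maximizing overlap. Its limit points lie in $\mathcal C$.

Put $q^\eps(x)=q_*(x)$ for $x\le1$ and $q^\eps(x)=Q^\eps$ for $x>1$. Let
$\rho_k$ be the law of $q^\eps(x)$ for $x$ uniform between $\nu_k$ and
$\nu_{k+1}$. Then Eq.~\eqref{eq:sum} holds. The terms with $v$ in
Eq.~\eqref{eq:expansion} cancel, and $\mathcal E=o(\eps)$ because
$\|\zeta_\rho^\eps-\zeta_*\|_1=O(\eps)$. Hence
\[
\varphi(\nu,\eps\mu)\le\varphi_0+\frac\eps2\sum_{k=1}^K\mu_k
\int_{\nu_k}^1\big[1-\Gamma_*(\xi'(q^\eps(x)))\big]dx+o(\eps).
\]
Since $\limsup_\eps\Gamma_*(\xi'(Q^\eps))\le\max\mathcal C$, this completes
the proof of Theorem~\ref{th:weak}.

\section{Interpretation of the order parameters}\label{sec:Interpretation}

Take the SK model with one replication, and insert $\rho_0=\delta_q$ and
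$\rho_1=\delta_{q+\chi}$ in Eq.~\eqref{eq:P}. The result is
\begin{multline}
P=\frac{\beta^2}4\big[(1-q-\chi)^2-\nu\chi(2q+\chi)\big]-\frac{\nu\mu}2\\
+\frac1\nu\,\E_\eta\ln\E_\lambda
\Big[2\cosh\big(h+\beta\eta\sqrt q+\lambda\sqrt{\mu+\beta^2\chi}\,\big)\Big]^\nu,
\end{multline}
with standard Gaussian variables $\eta$ and $\lambda$. At $\mu=0$ this is
$-\beta$ times the analytically continued free energy of Ref.~\onlinecite{JZ}.
Theorem~\ref{th:main} shows how to make it exact. For $\nu<1$, both $q$ and
$q+\chi$ are replaced by probability measures, over which one minimizes. For
$\nu>1$ this is done for $q$ alone, while $q+\chi$ stays a number and is
maximized. For $\nu=2$ we obtain the generating function of the overlap under
the uncoupled Gibbs measure,
\begin{equation}
\lim_{N\to\infty}\frac1N\,\E\ln\big\langle e^{\mu\,\sigma^1\cdot\sigma^2}\big\rangle
=\mu+2\big[\varphi(2,\mu)-\varphi_0\big],\qquad\mu>0 .
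\end{equation}

In the integer hierarchy~\eqref{eq:integer}, only $w_0$ is positive. The
formula then contains one measure, common to all replicas, and at most one
number for each level of the groups. This agrees with the conclusion of
Ref.~\onlinecite{JZ} that the overlaps of the magnetizations have no structure
in the replica indices. That conclusion also has a direct proof by Gaussian
domination.\cite{FSS}

\begin{proposition}
For the Gibbs measure of the system~\eqref{eq:integer}, every realization of
$H$, all replicas $a,b$, and all $v\in\R^N$,
\[
\big\langle[v\cdot(\sigma^a-\sigma^b)]^2\big\rangle\le2|v|^2/\mu_{\min},
\qquad\mu_{\min}=\min_k\mu_k .
\]
\end{proposition}

\begin{pf}
Let $Z_k(x)$ be the partition function of one group of size $\nu_k$, with the
couplings of levels $k,\dots,K$, in a common field $x$. We claim that in
different fields $x^a$ with mean $x$, it is at most
$Z_k(x)\exp(\sum_a|x^a-x|^2/2\mu_{\min})$. Suppose that the group has $n$
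subgroups, with mean fields $x+v^c$. Let $Y$ be a centered Gaussian vector with
covariance $\mu_k\mathrm{Id}$. Since $\sum_cv^c=0$, we have
$|Y|^2=n^{-1}\sum_c(|Y+v^c|^2-|v^c|^2)$. H\"older's inequality gives
\[
\E\prod_cZ_{k+1}(x+v^c+Y)\le e^{\sum_c|v^c|^2/(2n\mu_k)}\,\E Z_{k+1}(x+Y)^n .
\]
The claim follows by downward induction on $k$. For $k=1$ it gives
$\langle\cosh v\cdot(\sigma^a-\sigma^b)\rangle\le e^{|v|^2/\mu_{\min}}$, and we
expand to second order in $v$.
\end{pf}

Take $v=\tilde\sigma^c/N$, where $\tilde\sigma$ is an independent sample of the
replicated system. All entries of the overlap matrix between the two samples
then agree up to $O(N^{-1/2})$.

\section{Conclusions}\label{sec:Conclusions}

We have computed the free energy of nested, attractively coupled real replicas
for all positive replication numbers and finite even Ising mixtures. In the
form~\eqref{eq:V} the result is a supremum of expressions that are affine in
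the replication numbers. A maximum turns into a minimum, and a single overlap
into a probability measure, when the difference of two successive numbers
changes from negative to positive.

At vanishing coupling, every such hierarchy selects the Parisi measure. With
one replication, Eq.~\eqref{eq:response} recovers the Parisi function from the
dependence of the response on $\nu$. With several, numbers imposed in the wrong
order are pooled by the system itself, so the monotonicity of Parisi's
parameters need not be assumed. Negative replication numbers, repulsive or
non-nested couplings, and odd interactions are not covered by our results.

\end{document}
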